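\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Sharp competitive ratios for regret-optimal fine-tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret-optimal fine-tuning selects the training path that minimizes the terminal loss plus penalties on the size of each update and on the distance from the pre-trained parameters. This path is computed from the entire loss function. We determine how closely it can be approached by an algorithm that sees a smooth convex loss only near its own iterates. We find the optimal dimension-free competitive ratio up to a universal constant for every horizon, smoothness level and pair of penalties, and with its exact leading constant whenever the cost of exploration dominates. With the update penalty alone, the ratio over $T$ steps is $(\frac12+o(1))\ln T$. The distance penalty changes the logarithm into its square root, along an explicit crossover. The lower bounds hold for randomized algorithms with any local oracle, and a deterministic gradient method attains them. The $\frac12\ln T$ bound already holds for a finite-rank kernel regressor with the smoothed hinge loss and logarithmically many training pairs. As a consequence, every local algorithm that minimizes strongly convex functions of condition number $Q$ must, in the worst case, travel $(1-o(1))\sqrt{\frac12\ln Q}$ times the distance to the minimizer. This constant is optimal.
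\end{abstract}

\section{Introduction}\label{s:intro}

In transfer learning, one starts from pre-trained parameters and adjusts them to reduce a new loss. Let $x_t\in\R^p$ be the displacement of the parameters after $t$ updates, so that $x_0=0$, and let $f(x)$ be the loss at displacement $x$, with minimum $f^\star$. \citet{Yang} score a training path by the \emph{regret}
\begin{equation}\label{eq:regret}
\Reg_f(x_0,\dots,x_T)=
\underbrace{f(x_T)-f^\star}_{\text{terminal cost}}
+\underbrace{\sum_{t=1}^T\big(\lambda|x_t|^2+\beta|x_t-x_{t-1}|^2\big)}_{\text{running cost}},
\end{equation}
where $\lambda,\beta\ge0$ and $\lambda+\beta>0$. The hyperparameter $\lambda$ ties the path to the pre-trained model, and $\beta$ rewards small updates. For mixtures of kernel regressors with the squared loss, they compute the minimizing path from Riccati equations and compare it numerically with gradient descent. They propose extending the method to models without a closed-form solution.

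The optimal path has a simple description for any loss. Define the \emph{effective penalty}
\begin{equation}\label{eq:mu}
\mu=\min\Big\{\sum_{t=1}^T\big(\lambda c_t^2+\beta(c_t-c_{t-1})^2\big):\ c_t\in\R,\ c_0=0,\ c_T=1\Big\}.
\end{equation}
By Lemma~\ref{l:bench} below, the least possible regret is
\begin{equation}\label{eq:opt}
\Reg_f^\star=\min_{u\in\R^p}\big\{f(u)-f^\star+\mu|u|^2\big\},
\end{equation}
and it is attained by moving along a straight line to the minimizer. The optimal path therefore knows its destination before it starts. For the squared loss this is reasonable, since a quadratic is determined by its values near the origin. Other losses have to be explored, and \eqref{eq:regret} charges for exploration. This leads to our question: \emph{how close to regret-optimal can an algorithm be if it learns the loss along its own path?}

We answer it for the class $\F_L$ of convex functions on $\R^p$ that attain their minimum and have an $L$-Lipschitz gradient. An algorithm is \emph{$c$-competitive} if $\E\,\Reg_f\le c\,\Reg_f^\star$ for all $f\in\F_L$. Let $\rho$ be the supremum, over dimensions $p$, of the best such $c$ among algorithms that see $f$ only near their past iterates. Put
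\[
\kappa=L/\mu,\qquad \Lambda=\ln(e+\kappa),
\]
and
\begin{equation}\label{eq:GH}
G=\underbrace{\frac12\inf_{0<m\le T}\Big(\lambda m+\frac{\beta\Lambda}{m}\Big)}_{\text{cost of exploration}},
\qquad
H=\underbrace{\frac{L}{T^2}+(\lambda^2L)^{1/3}}_{\text{cost of queries}}.
\end{equation}

\subsection{Contributions}

Theorem~\ref{t:main} shows that, for all $L,\lambda,\beta$ and $T$,
\begin{equation}\label{eq:summary}
\rho\asymp 1+\frac{G+H}{\mu},
\qquad\text{and}\qquad
\rho=(1+o(1))\frac{G}{\mu}\quad\text{as }\frac{G}{\mu+H}\to\infty .
\end{equation}
In particular, regret-optimality does not extend to locally observed smooth convex losses, even up to a constant factor. If $\lambda=0$ and $L,\beta$ are fixed, then $\rho\sim\frac12\ln T$.

The main step is the lower bound with $G$. It does not come from a shortage of queries, since it persists when $T$ is arbitrarily large compared with $\kappa$ and the dimension. We construct a loss that reveals one direction after another, and reveals each only after the algorithm has moved far enough along the preceding ones. Theorem~\ref{t:kernel} realizes this obstruction, for $\lambda=0$, as the empirical risk of a kernel regressor. Corollary~\ref{c:length} turns it into a sharp lower bound on the distance travelled by any local optimization algorithm.

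\subsection*{Outline of Paper}
Section~\ref{s:alg} defines local algorithms and describes one that attains \eqref{eq:summary}. Section~\ref{s:main} states the results and discusses their regimes. All proofs are in Appendix~\ref{s:proofs}.

\subsection{Related Work}

The design of optimizers by minimizing a pathwise regret is due to \citet{CK}, whose functional charges the loss at every step. The functional \eqref{eq:regret} of \citet{Yang} charges it only at the end and adds the penalty $\lambda$. Both papers characterize the optimum with the loss fully known. \citet{Mudrik} study a non-causal benchmark for the number of iterations of a first-order method.

The closest results on movement are those of \citet{GBR}. They show that gradient descent on quadratics of condition number $Q$ has worst-case path length $\Theta(\sqrt{\ln Q})$ in high dimension, and they give the bound $\mathcal O(\sqrt Q)$ for strongly convex functions. Their lower bounds concern gradient descent and gradient flow. Quadratics cannot give a lower bound for all local algorithms, for the reason given above. Weighted bounds on squared increments, which imply upper bounds of order $\sqrt{\ln Q}$, go back to \citet{Brezis} for gradient flow and appear in \citet{CD} for strongly damped accelerated methods. To our knowledge, the lower bound for all local algorithms, its sharp constant, and the characterization \eqref{eq:summary} are new.

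Movement is also the objective in convex body chasing \citep{FL,BKLLS,MRG}. There an adversary issues new requests that the player must serve. Here one smooth function is fixed in advance, and the algorithm decides where to look.

We use several standard tools. Chains of affine functions are due to \citet{NY}, and their local smoothing to \citet{GN}. Hiding them in a random frame is as in \citet{WS}. The term $L/T^2$ in $H$ is the classical oracle bound. Our algorithm combines the momentum method of \citet{Nesterov} with geometrically decreasing regularization, as in \citet{AZH}.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and $\asymp$ for equality up to universal constants. The symbol $C_\eps$ denotes a constant that depends only on $\eps$. A positive number divided by zero is $+\infty$.

\section{Algorithms}\label{s:alg}

An algorithm maps a loss and a random seed, measurably, to a path starting at $x_0=0$. It may know $L,\lambda,\beta,T$ and $p$. We call it \emph{local} if the following holds for every seed and every $t$: whenever a loss $\tilde f$ agrees with $f$ in a neighbourhood of the iterates $x_0,\dots,x_t$ produced on $f$, the two runs coincide through time $t+1$. This covers methods that use function values, gradients or derivatives of any order at their iterates.

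Algorithm~\ref{alg} is deterministic and uses only gradients. It traces a polygon close to the curve of ridge solutions, and walks along this polygon on a timetable fixed in advance.

\paragraph{Stages.} Fix $\eps\in(0,1/20]$. For an integer $J\ge0$ and $j=0,\dots,J$, put
\[
s_j=\frac{L}{(1+\eps)^j},\qquad \Phi_j(x)=\frac{f(x)}{s_j}+\frac{|x|^2}{2},\qquad Q_j=1+\frac{L}{s_j},\qquad \alpha_j=\frac{\eps}{\sqrt{Q_j}},
\]
\[
\omega_j=\frac{\eps\alpha_j}{1+\eps},\qquad \tau_j=\eps^22^{\,j-J},\qquad K_j=\big\lceil\omega_j^{-1}\ln(4/\tau_j^2)\big\rceil .
\]
Stage $j$ uses $K_j$ gradients. Since $K_j\le C_\eps(1+\eps)^{j/2}(1+J-j)$, there is an $A=A(\eps)$ with $\sum_jK_j\le A\sqrt{L/s_J}$. Set
\begin{equation}\label{eq:sigma}
\bar K=\min\{\eps T,(L/\lambda)^{1/3}\},\qquad \sigma=\max\{2\mu,\ A^2L/\bar K^2\}.
\end{equation}
If $\sigma>L$, the algorithm stays at the origin. Otherwise $J$ is the largest integer with $s_J\ge\sigma$, so that $\sum_jK_j\le\bar K$.

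\paragraph{Timetable.} Suppose $\beta>0$. Let $m_0=\min\{T,\lceil\sqrt{\beta/\lambda}\,\rceil\}$, and put
\[
T_0=\eps m_0,\qquad m=(1-2\eps)\min\{T,\sqrt{\beta\Lambda/\lambda}\},\qquad G'=\tfrac12(\lambda m+\beta\Lambda/m).
\]
Then $\lambda m\le G'\le G/(1-2\eps)$, and the map $U\mapsto 2G'U-\lambda U^2$ increases from $0$ to $\beta\Lambda$ on $[0,m]$. If $J\ge1$, define $m=U_0>\dots>U_J=0$ and $T_1,\dots,T_J$ by
\begin{equation}\label{eq:time}
2G'U_j-\lambda U_j^2=\beta\Lambda\,\frac{J-j}{J},\qquad T_j=U_{j-1}-U_j .
\end{equation}

\begin{algorithm}[ht]
\caption{Damped ridge-path following}\label{alg}
\begin{algorithmic}
\For{$j=0,\dots,J$}
\State $y_0\gets$ current iterate, \quad $z_0\gets y_0$
\For{$i=0,\dots,K_j-1$}
\State $z_{i+1}\gets y_i-(\eps^3/Q_j)\nabla\Phi_j(y_i)$
\State $y_{i+1}\gets z_{i+1}+(1-\alpha_j)(z_{i+1}-z_i)$
\State $\pi_i\gets\omega_j(1-\omega_j)^{i+1}$
\State Walk straight to $y_{i+1}$ (to $z_{i+1}$ if $i=K_j-1$) in $\lceil T_j\pi_i\rceil$ equal steps
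\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

When $\beta=0$, each segment is walked in a single step. The number of steps does not depend on $f$ and is at most $\bar K+T_0+m\le T$ (at most $\bar K$ when $\beta=0$). Unused steps are spent at the origin before the algorithm starts.

\section{Main Guarantees}\label{s:main}

\subsection{The Optimal Competitive Ratio}

\begin{theorem}[Sharp Competitive Ratio]\label{t:main}
For every $\eps\in(0,1/2]$ there is a constant $C_\eps$ such that the following hold for all $L>0$, all $T\ge1$, and all $\lambda,\beta\ge0$ with $\lambda+\beta>0$.
\begin{enumerate}
\item[(i)] \textbf{Lower bound.} In every sufficiently large dimension, a $c$-competitive randomized local algorithm has
\[
c\ \ge\ \max\Big\{1,\ (1-\eps)\frac G\mu-C_\eps,\ \frac{H}{6400\,\mu}\Big\}.
\]
\item[(ii)] \textbf{Upper bound.} In every dimension, Algorithm~\ref{alg}, with an accuracy parameter depending only on $\eps$, is $c$-competitive for
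\[
c=(1+\eps)\frac G\mu+C_\eps\Big(1+\frac H\mu\Big).
\]
\end{enumerate}
\end{theorem}

\subsection{Discussion: The Roles of the Two Penalties}

The two extreme choices of hyperparameters give different laws.
\begin{center}
\begin{tabular}{lll}
\toprule
Penalty & Effective penalty & Competitive ratio\\
\midrule
$\lambda=0$ & $\mu=\beta/T$ & $\rho\asymp\ln(e+\kappa)+\kappa/T^2$\\
$\beta=0$ & $\mu=\lambda$ & $\rho\asymp1+\kappa^{1/3}+\kappa/T^2$\\
\bottomrule
\end{tabular}
\end{center}
To see the exact constants, fix $L,\beta>0$ and let $T\to\infty$. If $\lambda=0$, then $H=o(\mu)$ and $\rho\sim\frac12\ln T$. Now take $\lambda=\vartheta^2\beta(\ln T)/T^2$ for a fixed $\vartheta>0$. Then $\mu\sim\sqrt{\lambda\beta}$: the lower bound is in Lemma~\ref{l:bench}, and the upper bound follows by taking $c_t$ proportional to $e^{t\sqrt{\lambda/\beta}}-1$ in \eqref{eq:mu}. Again $H=o(\mu)$ and $\Lambda\sim\ln T$, so
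\[
\rho\sim\sqrt{\ln T}\times
\begin{cases}
\frac12(\vartheta+1/\vartheta),&0<\vartheta\le1,\\
1,&\vartheta\ge1.
\end{cases}
\]
For $\vartheta<1$, exploration uses essentially the whole horizon. For $\vartheta>1$, it is cheaper to wait at the pre-trained model and explore only during the last $\sqrt{\beta\Lambda/\lambda}$ steps.

\subsection{Kernel Regressors and Distance Travelled}

Consider a finite-rank kernel regressor trained on feature vectors $\phi_j\in\R^p$ with residual targets $Y_j\in\R$. For the squared loss, a local algorithm can be exactly regret-optimal. We replace the square by the smoothed hinge
\[
\psi(z)=0\ \ (z\le0),\qquad \psi(z)=z^2/2\ \ (0\le z\le1),\qquad \psi(z)=z-\tfrac12\ \ (z\ge1).
\]
This loss is convex and $1$-Lipschitz, and its derivative is $1$-Lipschitz.

\begin{theorem}[A Small Hard Dataset]\label{t:kernel}
Let $\lambda=0$ and $\eps\in(0,1/2]$, and suppose that $\kappa=LT/\beta\ge C_\eps$. Put $k=\lfloor9\Lambda/\eps\rfloor$ and $p=k^{10}+k$. For every randomized local algorithm there are $k+1$ pairs $(\phi_j,Y_j)\in\R^p\times\R$ such that
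\[
f(x)=\sum_{j=1}^{k+1}\psi\big(\ip{\phi_j}{x}-Y_j\big)
\]
belongs to $\F_L$ and satisfies $\E\,\Reg_f\ge\frac{1-\eps}{2}(\ln\kappa)\,\Reg_f^\star>0$.
\end{theorem}

The same construction gives a statement that does not involve \eqref{eq:regret}.

\begin{corollary}[Distance Travelled]\label{c:length}
Let $\eps\in(0,1/2]$ and $Q\ge C_\eps$. There is a dimension $p\le C_\eps(\ln Q)^{10}$ with the following property. Suppose that a randomized local algorithm converges almost surely to the minimizer $\bar x$ of every $1$-strongly convex function in $\F_Q$. Then, for one such function with $\bar x\neq0$,
\[
\E\sum_{t\ge1}|x_t-x_{t-1}|\ \ge\ (1-\eps)\sqrt{\tfrac12\ln Q}\ |\bar x| .
\]
Gradient descent with step size $1/Q$ travels at most $(1+\eps)\sqrt{\frac12\ln Q}\,|\bar x|$ on every such function, in every dimension.
\end{corollary}

Thus randomization and higher derivatives cannot shorten the worst-case path of gradient descent by any constant factor as $Q\to\infty$.

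\section{Conclusion}
We determined the cost of learning a smooth convex loss while optimizing the regret \eqref{eq:regret}. It has a query part $H$ and an exploration part $G$. The second remains however many queries are available, and it appears for kernel regressors once the squared loss is replaced by the smoothed hinge.

\section{Limitations and Future Work}
The leading constant is identified only when $G$ dominates $\mu+H$. We have not optimized the dimension of the hard instances, and we do not determine the ratio in a fixed dimension. The initialization is treated as given and carries no further information about the loss. Finally, our lower bounds concern algorithms that pay for the points they inspect. An algorithm that may inspect the entire loss for free can still attain \eqref{eq:opt}.

\appendix
\section{Proofs and Technical Results}\label{s:proofs}

\subsection{Preliminary Lemmata}

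\begin{lemma}[The Benchmark]\label{l:bench}
The running cost of any path is at least $\mu\max_t|x_t|^2$, and \eqref{eq:opt} holds. Moreover, $\mu\ge\max\{\lambda,\beta/T,\sqrt{\lambda\beta}\}$ and $G\le2\Lambda\mu$. If $\beta>0$, then $\lambda m_0+\beta/m_0\le3\mu$.
\end{lemma}
\begin{proof}
Fix $t$ with $x_t\ne0$. Project the path onto the line through $x_t$, discard the steps after $t$, and prepend $T-t$ steps at the origin. None of these operations increases the running cost, and the resulting path costs at least $\mu|x_t|^2$. Equality holds for the path $(c_tu)_t$ with $c$ optimal in \eqref{eq:mu}. This proves \eqref{eq:opt}.

The bound $\mu\ge\lambda$ follows from $c_T=1$, and $\mu\ge\beta/T$ from Cauchy--Schwarz. Summing
\[
\lambda c_t^2+\beta(c_t-c_{t-1})^2\ge2\sqrt{\lambda\beta}\,c_t(c_t-c_{t-1})\ge\sqrt{\lambda\beta}\,(c_t^2-c_{t-1}^2)
\]
gives $\mu\ge\sqrt{\lambda\beta}$. If $\beta>0$, then $\lambda m_0\le\lambda+\sqrt{\lambda\beta}\le2\mu$ and $\beta/m_0\le\mu$, whence $G\le\frac32\Lambda\mu$. If $\beta=0$, then $G=0$.
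\end{proof}

All our hard losses depend on an orthonormal frame $v_1,\dots,v_k\in\R^p$ in the same way. A \emph{chain} consists of losses $f^{(0)},\dots,f^{(k)}=f$ and an index map $j:\R^p\to\{0,\dots,k\}$ such that
\begin{itemize}
\item $f^{(n)}$ depends on the frame only through $v_1,\dots,v_n$;
\item $f=f^{(n)}$ in a neighbourhood of $x$ whenever $n\ge j(x)$.
\end{itemize}
The \emph{frontier} of a path is $n_t=\max_{s\le t}j(x_s)$, with $n_{-1}=0$. A time $t$ is a \emph{record} if $n_t>n_{t-1}$.

\begin{lemma}[Hidden Directions]\label{l:hide}
Run a local algorithm on a chain whose frame is uniformly random and independent of the seed. Let $\ell,\zeta>0$ and $p>k$. With probability at least $1-k\ell/(\zeta\sqrt{p-k})$,
\begin{equation}\label{eq:hide}
|\ip{v_i}{x_t}|\le\zeta\quad\text{for all }i>n_{t-1}
\end{equation}
holds at every time $t$ at which the path $x_0,\dots,x_t$ has length at most $\ell$. The run may be infinite.
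\end{lemma}
\begin{proof}
Fix $i$, and let $(x'_t)$ be the run on $f^{(i-1)}$ with the same seed. If $n_{t-1}<i$, locality gives $x_s=x'_s$ for all $s\le t$. Condition on the seed and on $v_1,\dots,v_{i-1}$. The path $x'$ is then fixed, while $v_i$ is uniform on the unit sphere of a subspace of dimension greater than $p-k$. Sum $|\ip{v_i}{x'_s-x'_{s-1}}|$ over those $s$ for which $x'_0,\dots,x'_s$ has length at most $\ell$. This sum has expectation at most $\ell/\sqrt{p-k}$. Markov's inequality and a union bound over $i$ finish the proof.
\end{proof}

\begin{lemma}[Smoothing]\label{l:smooth}
Let $g_0=0$, and let $g_1,\dots,g_k$ be affine and $c$-Lipschitz, with $g_j$ depending only on $v_1,\dots,v_j$. Put $g=\max_jg_j$. For $\eta>0$ define
\[
f^{(n)}(x)=L\eta\,\min_y\Big\{\max_{j\le n}g_j(y)+\frac{|x-y|^2}{2\eta}\Big\}.
\]
Let $y(x)$ be the minimizer for $n=k$, and let $j(x)$ be the largest index with $g_j(y(x))=g(y(x))$. This is a chain in $\F_L$. The map $y$ is $1$-Lipschitz, $|y(x)-x|\le c\eta$, and
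\[
0\le L\eta\,g(y(x))\le f(x)\le L\eta\,g(x).
\]
\end{lemma}
\begin{proof}
A Moreau envelope with parameter $\eta$ is convex, has a $1/\eta$-Lipschitz gradient, and has the same minimizers as the original function. Minimizers exist here because that function is polyhedral and nonnegative. The proximal map $y$ is nonexpansive, and $(x-y(x))/\eta\in\partial g(y(x))$, which gives $|y(x)-x|\le c\eta$. The last display follows from the definition.

Let $n\ge j(x)$. By continuity, for $x'$ near $x$ all pieces with index above $n$ are strictly below $g$ near $y(x')$. Hence $y(x')$ is a local minimizer of the convex problem defining $f^{(n)}(x')$, and so a global one. Thus $f^{(n)}(x')=f(x')$.
\end{proof}

\subsection{The Cost of Exploration}

Fix $\delta\in(0,1/10]$ and put
\[
q=1+\delta,\qquad k=\lfloor\Lambda/\delta\rfloor,\qquad \zeta=k^{-2}.
\]
Throughout this subsection $\Lambda$ is large in terms of $\delta$. The symbols $o(\cdot)$ and $\mathcal O(\cdot)$ refer to $k\to\infty$ with $\delta$ fixed, uniformly in everything else.

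\paragraph{The target.} Let $a\in[0,1]$ be a parameter, and put $w(r)=ar+(1-a)/2$. Define $0=r_0<\dots<r_k=1$ and $b_j>0$ by
\[
ar_j^2+(1-a)r_j=j/k,\qquad b_j^2=r_j-r_{j-1}.
\]
Equivalently, $\int_{r_{j-1}}^{r_j}w=1/(2k)$. Since $w$ is nondecreasing and at most $1$ on $[0,1]$, the $b_j$ are nonincreasing and
\begin{equation}\label{eq:b}
\frac jk\le r_j\le\sqrt{\frac jk},\qquad w(r_j)\,b_j^2\ge\frac1{2k},\qquad \frac1{2k}\le b_j^2\le\frac1{\sqrt k}.
\end{equation}
The target is the unit vector $x^\star=\sum_ib_iv_i$. With $\gamma_i=q^i-q^{i-1}$, define for $0\le j\le k$
\[
S_j(x)=1+\sum_{i=1}^j\frac{\gamma_i}{b_i}\ip{v_i}{x},\qquad \bar S_j=q^{-j}S_j,\qquad g_j=q^{-j}(1-\bar S_j).
\]
Then $g_0=0$, and $g_j(x^\star)=0$ for every $j$. For $j\ge1$,
\begin{equation}\label{eq:grad}
|\nabla S_j|^2\le\frac{\delta^2}{b_j^2}\cdot\frac{q^{2j}}{q^2-1}\le\frac{\delta q^{2j}}{2b_j^2}.
\end{equation}
In particular, $\bar S_j$ and $g_j$ are $\sqrt k$-Lipschitz.

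The quantity $\bar S_j$ is essentially a moving average of the progress made in the directions just before $v_j$. In both instances below, $v_j$ is revealed only when this average reaches about $\frac12$.

\paragraph{Instance I.} Apply Lemma~\ref{l:smooth} to $g_0,\dots,g_k$ with $\eta=k^{-3}$. Then $|y(x)-x|\le\zeta$, the point $x^\star$ is a minimizer, and
\begin{equation}\label{eq:gapI}
f(x)-f^\star\ge Lk^{-3}g_k(y(x)).
\end{equation}

\paragraph{Instance II.} Here we take $a=0$. Put $\theta_j=q^{-j}/k$, and define the affine functions
\[
Z_j=q^j(g_j-g_{j-1})+\theta_j\quad(1\le j\le k),\qquad Z_{k+1}=-q^kg_k+\theta_k .
\]
Each is $3\sqrt k$-Lipschitz, so $F=\sum_{j\le k+1}\psi(Z_j)$ has an $18k^2$-Lipschitz gradient. Let $f=LF/(18k^2)$.

For $n<k$, let $f^{(n)}$ keep only the first $n$ terms. It attains its minimum because $\nabla Z_1,\dots,\nabla Z_n$ are linearly independent. Let $j(x)$ be the largest index with $Z_j(x)\ge0$, replaced by $k$ if it equals $k+1$, and by $0$ if there is none. Since $\psi$ vanishes on $(-\infty,0]$, this is a chain. Set $y(x)=x$.

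The tangent inequality $\psi(z)\ge\psi(\theta)+\theta(z-\theta)$, valid for $\theta\in[0,1]$, gives
\[
\sum_{j\le k}\psi(Z_j)\ge\sum_{j\le k}\psi(\theta_j)+\frac{g_k}{k},\qquad \psi(Z_{k+1})\ge\psi(\theta_k)-\frac{g_k}{k}.
\]
Adding these shows that $x^\star$ is a minimizer. Using $\psi(Z_{k+1})\ge0$ in place of the second inequality gives
\begin{equation}\label{eq:gapII}
f(x)-f^\star\ge\frac{L}{18k^2}\Big(\frac{g_k(x)}{k}-\frac{\theta_k^2}{2}\Big).
\end{equation}

The next statement is deterministic.

\begin{proposition}[Large Loss or Long Path]\label{p:travel}
In either instance, let $x_0=0,x_1,\dots,x_T$ be a path, with any number of steps $T$, that satisfies $|x_t|\le k$ and \eqref{eq:hide} for every $t$. Then at least one of the following holds:
\begin{align}
f(x_T)-f^\star&\ge Le^{-(1-\delta/4)\Lambda},\label{eq:alt1}\\
\sum_{t=1}^T\sqrt{w(|x_t|^2)}\;|x_t-x_{t-1}|&\ge\tfrac12(1-4\delta)\sqrt\Lambda .\label{eq:alt2}
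\end{align}
\end{proposition}

\begin{proof}
Write $y_t=y(x_t)$ and $\chi=2\zeta\sqrt{2k}=\mathcal O(k^{-3/2})$. For $i>n_{t-1}$ we have $|\ip{v_i}{y_t}|\le2\zeta$. By \eqref{eq:b},
\begin{equation}\label{eq:tail}
|S_j(y_t)-S_n(y_t)|\le\chi q^j\qquad\text{whenever }j\ge n\ge n_{t-1}.
\end{equation}
Also, for all $j$ and $t$,
\begin{equation}\label{eq:crude}
|\bar S_j(y_t)|\le1+\sqrt k\,(k+1)\le k^2 .
\end{equation}

\medskip\noindent\textbf{Step 1: A record requires recent progress.}
Let $t$ be a record and $j=n_t$. We claim that
\begin{equation}\label{eq:gate}
\bar S_j(y_t)\ge\frac1{2q}.
\end{equation}
In Instance II with $Z_{k+1}(y_t)\ge0$, we have $j=k$ and $\bar S_k(y_t)\ge1-\theta_k$, which suffices. In every other case, the definition of $j(x_t)$ gives $q^j(g_j-g_{j-1})\ge-1/k$ at $y_t$. By \eqref{eq:tail}, $\bar S_{j-1}\le q(\bar S_j+\chi)$ at that point. Hence
\[
-\frac1k\le1-\bar S_j-q(1-\bar S_{j-1})\le1-q+(q^2-1)\bar S_j+q^2\chi .
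\]
Thus $\bar S_j(y_t)\ge1/(1+q)-o(1)$, and \eqref{eq:gate} follows because $1+q<2q$.

Since $g_1(y_0)\ge q^{-1}(1-q^{-1})-o(1)>0$, time $0$ is a record in both instances. As $\bar S_j(y_0)\le q^{-j}+o(1)$, inequality \eqref{eq:gate} gives $n_0=\mathcal O(1)$. In particular, $n_0\le\delta k$.

\medskip\noindent\textbf{Step 2: In Instance I, a record requires a large norm.}
Let $t$ be a record and $j=n_t$. We claim that
\begin{equation}\label{eq:norm}
|x_t|^2\ge r_j-o(1).
\end{equation}
For $i\le j$ we have $g_i(y_t)\le g_j(y_t)\le q^{-j}$. So $D_i=q^i-S_i(y_t)$ satisfies $D_0=0$ and $D_i\le q^{2i-j}$. The numbers $c_i=b_i^2/\gamma_i$ are positive and decreasing. With $x^\star_j=\sum_{i\le j}b_iv_i$, summation by parts gives
\begin{align*}
r_j-\ip{y_t}{x_j^\star}&=\sum_{i=1}^jc_i(D_i-D_{i-1})=c_jD_j+\sum_{i=1}^{j-1}(c_i-c_{i+1})D_i\\
&\le\sum_{i=1}^jc_iq^{2i-j}\le\frac{q^2b_1^2}{\delta^2}=o(1).
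\end{align*}
Therefore $|y_t|^2\ge2\ip{y_t}{x_j^\star}-r_j\ge r_j-o(1)$, and $|x_t-y_t|\le\zeta$ yields \eqref{eq:norm}.

\medskip\noindent\textbf{Step 3: A small frontier leaves a large loss.}
Suppose $n_T\le(1-\delta)k$. By \eqref{eq:tail} and \eqref{eq:crude},
\[
\bar S_k(y_T)\le k^2q^{-\delta k}+\chi\le\tfrac12 ,
\]
so $g_k(y_T)\ge q^{-k}/2$. By \eqref{eq:gapI} or \eqref{eq:gapII}, the excess loss is at least $Lq^{-k}/(72k^3)$. Since $\ln q\le\delta(1-\delta/3)$, we have $q^k\le e^{(1-\delta/3)\Lambda}$, and \eqref{eq:alt1} follows. From now on assume $n_T>(1-\delta)k$.

\medskip\noindent\textbf{Step 4: The distance between consecutive records.}
Let $t<t'$ be consecutive records, with frontiers $n<n'$. Put
\[
P=S_n(y_t),\qquad P'=S_{n'}(y_{t'}),\qquad D=|x_{t'}-x_t| .
\]
By \eqref{eq:gate}, $q^n\le2qP$ and $q^{n'}\le2qP'$. Using \eqref{eq:tail}, then \eqref{eq:grad} and $|y_{t'}-y_t|\le D$, we get
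\[
(1-2q\chi)P'\le S_n(y_{t'})\le P\Big(1+\frac{q\sqrt{2\delta}}{b_n}D\Big).
\]
Let $d=\min\{D,k^{-1/8}\}$. Then
\begin{equation}\label{eq:phase}
\ln\frac{P'}{P}-\mathcal O(\chi)\le\ln\Big(1+\frac{q\sqrt{2\delta}}{b_n}D\Big)\le\frac{q\sqrt{2\delta}}{b_n}\,d .
\end{equation}
The last inequality is clear when $d=D$. Otherwise, by $D\le2k$ and \eqref{eq:b}, its left side is $\mathcal O(\ln k)$ and its right side is at least $\sqrt{2\delta}\,k^{1/8}$.

Suppose now that $n'>\delta k$. Take the shortest final block of steps between $t$ and $t'$ whose total length is at least $d$. The endpoint $x_s$ of each step in this block lies within $d=o(1)$ of $x_{t'}$. In Instance I, \eqref{eq:norm} and $r_{n'}\ge\delta$ give $|x_s|^2\ge(1-o(1))r_{n'}$, and so
\[
w(|x_s|^2)\ge(1-o(1))\,w(r_n).
\]
In Instance II this holds because $w$ is constant. By \eqref{eq:b} and \eqref{eq:phase},
\begin{equation}\label{eq:phase2}
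\sum_{t<s\le t'}\sqrt{w(|x_s|^2)}\,|x_s-x_{s-1}|\ge\frac{(1-o(1))\,d}{b_n\sqrt{2k}}\ge\frac{1-o(1)}{2q\sqrt{\delta k}}\Big(\ln\frac{P'}P-\mathcal O(\chi)\Big).
\end{equation}
The same error terms serve for all pairs of records.

\medskip\noindent\textbf{Step 5: Summation.}
Sum \eqref{eq:phase2} from the last record with frontier at most $\delta k$ to the final record. There are at most $k$ terms, and $k\chi=o(1)$. The logarithms telescope. The first $P$ is at most $k^2q^{\delta k}$ by \eqref{eq:crude}, and the last $P'$ is at least $q^{(1-\delta)k}/(2q)$ by \eqref{eq:gate}. The sum is therefore at least
\[
(1-o(1))\frac{(1-2\delta)k\ln q}{2q\sqrt{\delta k}}\ge\tfrac12(1-4\delta)\sqrt\Lambda,
\]
where we used $\ln q\ge\delta(1-\delta/2)$ and $1/q\ge1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i), except for the term in $H$]
The bound $c\ge1$ is trivial. Put $\delta=\eps/9$. Since $G\le2\Lambda\mu$, bounded values of $\Lambda$ are absorbed into $C_\eps$. So we may assume that $\Lambda$ is large, and also that $\beta>0$. Put
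\[
W=\max\{\lambda,\beta\Lambda/T^2\},\qquad \nu=(W-\lambda)/2,\qquad a=\lambda/W .
\]
Then $Ww(r)=\lambda r+\nu$. If $W=\lambda$, then $G=\sqrt{\lambda\beta\Lambda}$. Otherwise $G=\frac12(\lambda T+\beta\Lambda/T)$. In both cases,
\begin{equation}\label{eq:dual}
G=\sqrt{\beta W\Lambda}-\nu T\ge\tfrac12\sqrt{\beta W\Lambda}.
\end{equation}

Use Instance I with a random frame, and apply Lemma~\ref{l:hide} with $\ell=2kT$. For large $p$, its event has probability at least $1-\delta$. We show that the regret is at least $(1-8\delta)G$ on this event.

If some $|x_t|>k$, the running cost is at least $\mu k^2\ge G$. Otherwise the path has length at most $\ell$, and Proposition~\ref{p:travel} applies. Under \eqref{eq:alt1}, the terminal cost is at least $2\Lambda\mu\ge G$, because $L=\mu(e^\Lambda-e)$. Under \eqref{eq:alt2}, the arithmetic--geometric mean inequality and \eqref{eq:dual} bound the running cost:
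\[
\sum_{t=1}^T\big(Ww(|x_t|^2)+\beta|x_t-x_{t-1}|^2\big)-\nu T\ge(1-4\delta)\sqrt{\beta W\Lambda}-\nu T\ge(1-8\delta)G .
\]
Hence some frame has expected regret at least $(1-9\delta)G=(1-\eps)G$. For every frame, $\Reg_f^\star\le\mu|x^\star|^2=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:kernel}]
Now $\mu=\beta/T$, $G=\mu\Lambda/2$ and $a=0$. Repeat the preceding proof with Instance II and $\ell=k$. A path of length greater than $k$ has running cost at least $\mu k^2$ by Cauchy--Schwarz, and any other path satisfies $|x_t|\le k$. For $p=k^{10}+k$, the event of Lemma~\ref{l:hide} fails with probability at most $1/k\le\delta$. This proves the required inequality for $f=c^2F$, where $c^2=L/(18k^2)$. By \eqref{eq:gapII} the origin is not a minimizer, so $\Reg_f^\star>0$.

It remains to move the factor $c^2$ into the features. The loss $\tilde f(x)=F(cx)$ has the required form, belongs to $\F_L$, and satisfies
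\[
\Reg_{\tilde f}(x_0,\dots,x_T)=c^{-2}\,\Reg_f(cx_0,\dots,cx_T).
\]
This rescaling preserves locality and ratios of regrets.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:length}]
Take Instance II with $\delta=\eps/9$, $L=Q-1$, $\Lambda=\ln(e+L)$ and $p=k^{10}+k$. Add $|x|^2/2$ to every $f^{(n)}$. This gives a chain of $1$-strongly convex functions in $\F_Q$ with the same index map. Comparison with $x^\star$ shows that the new minimizer satisfies $|\bar x|\le1$ and $f(\bar x)-f^\star\le\frac12$. It is nonzero because $\nabla f(0)\ne0$.

Apply Lemma~\ref{l:hide} with $\ell=k$. On its event, either the path has length greater than $k$, or Proposition~\ref{p:travel} applies to every initial segment. In the second case, convergence makes \eqref{eq:alt1} fail for large $T$. Since $w=\frac12$, inequality \eqref{eq:alt2} then gives length at least $(1-4\delta)\sqrt{\Lambda/2}$. The event has probability at least $1-1/k$, which proves the lower bound.

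The upper bound is the discrete form of the classical estimate of \citet{Brezis}. Let $f$ now be any $1$-strongly convex function in $\F_Q$, and let $\Delta_t=x_{t+1}-x_t=-\nabla f(x_t)/Q$. The gradient step is a $(1-1/Q)$-contraction, so $|\Delta_t|$ is nonincreasing and $|\Delta_t|\le(1-1/Q)^t|\bar x|$. The inequality
\[
f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\frac{|\nabla f(x)-\nabla f(y)|^2}{2Q}
\]
\citep[Theorem 2.1.5]{Nesterov} gives
\[
f(x_t)-f(x_{t+1})\ge Q|\Delta_{t+1}|^2,\qquad f(x_t)-f^\star\le\tfrac Q2\big(|x_t-\bar x|^2-|x_{t+1}-\bar x|^2\big).
\]
Consequently $\sum_{t\ge1}t|\Delta_t|^2\le Q^{-1}\sum_{t\ge0}(f(x_t)-f^\star)\le|\bar x|^2/2$. Let $n=\lceil Q\ln Q\rceil$. Use Cauchy--Schwarz for $1\le t\le n$, and the geometric bound for $t=0$ and $t>n$. The length is then at most $\big(2+\sqrt{(1+\ln n)/2}\,\big)|\bar x|$.
\end{proof}

\subsection{The Cost of Queries}

We add one affine piece to the classical chain. It hides the other pieces near the origin, so that each useful query incurs the penalty $\lambda$.

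\begin{proof}[Proof of the term in $H$ in Theorem~\ref{t:main}(i)]
Let $M=\min\{T,(L/\lambda)^{1/3}\}$, so that $H\le2L/M^2$. If $M<1$, then $L<\lambda$ and $H\le2\mu$, and there is nothing to prove. Otherwise put $k=\lfloor M\rfloor+3\in[4,4M]$ and $\zeta=k^{-3/2}/5$. Apply Lemma~\ref{l:smooth}, with $\eta=\zeta/2$, to the $2$-Lipschitz functions
\[
g_1(x)=\frac{4(1-\ip{v_1}{x})}{\sqrt k},\qquad g_j(x)=\frac{2-j/k}{\sqrt k}-\ip{v_j}{x}\quad(2\le j\le k).
\]
The loss vanishes at $v_1+2k^{-1/2}\sum_{j\ge2}v_j$, so $\Reg_f^\star\le5\mu$.

For large $p$, the event of Lemma~\ref{l:hide} with $\ell=2T\sqrt\kappa$ has probability at least $\frac12$. Work on this event. If some $|x_t|^2>\kappa$, the regret is at least $L$. Otherwise $y_t=y(x_t)$ satisfies $|\ip{v_i}{y_t}|\le2\zeta$ for all $t$ and all $i>n_{t-1}$. This has two consequences.
\begin{itemize}
\item Since $4\zeta<k^{-3/2}$, the values $g_i(y_t)$ strictly decrease over $i>\max\{n_{t-1},1\}$. Hence $n_t\le\max\{n_{t-1}+1,2\}$.
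\item At a record with $n_t\ge2$, we have $g_1(y_t)\le g_{n_t}(y_t)\le2/\sqrt k$. Hence $\ip{v_1}{y_t}\ge\frac12$ and $|x_t|\ge\frac13$.
\end{itemize}
If $n_{T-1}=k$, at least $k-1$ of the iterates $x_1,\dots,x_{T-1}$ have norm at least $\frac13$. Then $T>M$, so $\lambda=L/M^3$, and the running cost is at least $L/(9M^2)$. If $n_{T-1}<k$, then $g_k(y_T)\ge1/(2\sqrt k)$, and the terminal cost is at least $L/(20k^2)\ge L/(320M^2)$.

So the expected regret is at least $L/(640M^2)\ge H/1280$. Dividing by $5\mu$ proves the claim.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg}}

In this subsection, $\eps\in(0,1/20]$ is the accuracy parameter of the algorithm. Let $u_j$ minimize $\Phi_j$, and define
\[
\Err_j(x)=\Phi_j(x)-\Phi_j(u_j)+\tfrac12|x-u_j|^2 .
\]

\begin{lemma}[One Stage]\label{l:stage}
Let $\ell_0,\dots,\ell_{K_j-1}$ be the lengths of the segments walked in stage $j$. Then
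\[
\sum_i\frac{\ell_i^2}{\pi_i}\le(1+7\eps)\,\Err_j(z_0),\qquad \Err_j(z_{K_j})\le\tfrac12\tau_j^2\,\Err_j(z_0).
\]
Since $\sum_i\pi_i\le1$, the squared length of the stage is also at most $(1+7\eps)\Err_j(z_0)$.
\end{lemma}

\begin{proof}
Drop the index $j$, and translate so that the minimizer is $0$ and $\Phi(0)=0$. The function $\Phi$ is $1$-strongly convex with a $Q$-Lipschitz gradient. Put $h=\eps\alpha$ and $\eta=\alpha h=\eps^3/Q$. Let $d_i=y_i-z_i$ and $\bar z_i=z_i+d_i/\alpha$. Suppress $i$, write $+$ for the next index, and let $g=\nabla\Phi(y)$. The updates give
\[
d^+=(1-\alpha)(d-\eta g),\qquad \bar z^+=\bar z-hg .
\]
Convexity gives $\Phi(y)\le\Phi(z)+\ip gd$, and strong convexity gives $\Phi(y)\le\ip gy-|y|^2/2$. Averaging these with weights $1-h$ and $h$, and using smoothness, yields the first line below. The other two lines are identities.
\begin{align*}
\Phi(z^+)&\le(1-h)\Phi(z)+\ip{g}{d+hz}-\tfrac h2|y|^2-\eta\big(1-\tfrac{\eps^3}2\big)|g|^2,\\
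\tfrac12|\bar z^+|^2&=\tfrac12|\bar z|^2-\ip{g}{hz+\eps d}+\tfrac{\eps\eta}2|g|^2,\\
\tfrac{1-\eps}{2\eta}|d-\eta g|^2&=\tfrac{1-\eps}{2\eta}|d|^2-(1-\eps)\ip gd+\tfrac{(1-\eps)\eta}2|g|^2 .
\end{align*}
When we add them, the inner products cancel. Let $E=\Phi(z)+\frac12|\bar z|^2+\frac{1-\eps}{2\eta}|d|^2$. Since $|d-\eta g|^2\ge(1+2\alpha)|d^+|^2$, we obtain
\begin{equation}\label{eq:lyap}
E^++\frac{1-\eps}h|d^+|^2+\frac\eta3|g|^2\le E-h\Big(\Phi(z)+\frac{|y|^2}2\Big).
\end{equation}

From $\bar z=y+(1/\alpha-1)d$ we get $|\bar z|^2\le(1+\eps)|y|^2+(1+1/\eps)|d|^2/\alpha^2$. As $1/\alpha^2=\eps^2/h^2$ and $1/\eta=\eps/h^2$,
\[
E\le(1+\eps)\Big(\Phi(z)+\frac{|y|^2}2\Big)+\frac{\eps|d|^2}{h^2}.
\]
Recall that $\omega=h/(1+\eps)$, and note that $1/(1+\eps)\le1-\omega$. So the right side of \eqref{eq:lyap} is at most $(1-\omega)V$, where $V=E+\eps|d|^2/h$. Using $\eta\le\eps h$, we conclude that
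\[
(1-\omega)V-V^+\ge\frac{1-2\eps}h|d^+|^2+\frac{|\eta g|^2}{3\eps h}.
\]

Every segment, including the last, has length at most $|d^+|+|\eta g|$. By Cauchy--Schwarz,
\[
\ell_i^2\le h\Big(\frac1{1-2\eps}+3\eps\Big)\big((1-\omega)V_i-V_{i+1}\big)\le(1+7\eps)\,\omega\big((1-\omega)V_i-V_{i+1}\big).
\]
After division by $\pi_i=\omega(1-\omega)^{i+1}$ the sum telescopes, and $V_0=\Err(z_0)$. This proves the first claim. The second follows from $\Err(z_K)\le2\Phi(z_K)\le2(1-\omega)^KV_0$ and the choice of $K$.
\end{proof}

Let $u$ be the minimizer in \eqref{eq:opt}, and put $B=|u|^2$ and $B_j=|u_j|^2$. Note that $\mu B\le\Reg_f^\star$.

\begin{lemma}[Linking the Stages]\label{l:link}
We have $B_0\le\dots\le B_J\le B$. For $j\ge1$, let $a_j=B_j-B_{j-1}+8\tau_{j-1}B/\eps$. Then
\begin{equation}\label{eq:suma}
B_0+\sum_{j=1}^Ja_j\le(1+8\eps)B .
\end{equation}
Stage $0$ starts with $\Err_0\le2B$, and stage $j\ge1$ starts with $\Err_j\le\eps a_j/2$. Every stage ends with $\Err_j\le\tau_j^2B$. All iterates satisfy $|x_t|^2\le3B$, and those of stage $j\ge1$ satisfy $|x_t|^2\le B_{j-1}+5\sqrt\eps\,B$.
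\end{lemma}

\begin{proof}
Let $F_j=s_j\Phi_j=f+s_j|\cdot|^2/2$. Then
\[
\big[F_j(u_{j-1})-F_j(u_j)\big]+\big[F_{j-1}(u_j)-F_{j-1}(u_{j-1})\big]=\tfrac12(s_{j-1}-s_j)(B_j-B_{j-1}).
\]
Both brackets are nonnegative, so $B_j\ge B_{j-1}$. The same identity for the parameters $s_J\ge2\mu$ gives $B_J\le B$. Now \eqref{eq:suma} follows from $\sum_{j<J}\tau_j\le\eps^2$. The second bracket is at least $s_j|u_j-u_{j-1}|^2/2$, and $s_{j-1}-s_j=\eps s_j$. Therefore
\[
\Err_j(u_{j-1})\le\tfrac\eps2(B_j-B_{j-1}).
\]

Write $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. Since $\nabla f(u_j)=-s_ju_j$, we have
\[
\Err_j(x)=D_f(x,u_j)/s_j+|x-u_j|^2 .
\]
In particular, $\Err_0(0)\le\frac32B_0\le2B$. Expanding both terms around $u_{j-1}$ gives
\[
\Err_j(x)\le\Err_j(u_{j-1})+(1+\eps)\Err_{j-1}(x)+\ip{(1-\eps)u_{j-1}-u_j}{x-u_{j-1}} .
\]
If $\Err_{j-1}(x)\le\tau_{j-1}^2B$, then $|x-u_{j-1}|\le\tau_{j-1}\sqrt B$, and so
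\[
\Err_j(x)\le\Err_j(u_{j-1})+4\tau_{j-1}B\le\eps a_j/2\le2B .
\]
With Lemma~\ref{l:stage}, this proves the bounds on $\Err_j$ by induction.

By Lemma~\ref{l:stage} and \eqref{eq:suma}, stage $0$ has length at most $\sqrt{3B}$, and stage $j\ge1$ has length at most $\sqrt{\eps B}$. The latter starts within $\sqrt{\eps B}$ of $u_{j-1}$. Its iterates therefore have squared norm at most $(\sqrt{B_{j-1}}+2\sqrt{\eps B})^2\le B_{j-1}+5\sqrt\eps\,B\le3B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
By \eqref{eq:sigma}, we have $\sigma\le C_\eps(\mu+H)$ and $\lambda\bar K\le H$.

If $\sigma>L$, the algorithm stays at the origin. Smoothness and $\nabla f(u)=-2\mu u$ give $f(0)\le f(u)+(2\mu+L/2)B$. The regret is then at most $\Reg_f^\star+\sigma B$, which suffices. Assume now that $\sigma\le L$.

\medskip\noindent\textbf{Terminal cost.}
By Lemma~\ref{l:link},
\[
f(x_T)\le s_J\Phi_J(x_T)\le s_J\Phi_J(u)+s_J\tau_J^2B\le f(u)+s_JB .
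\]
Since $s_J\le2\sigma$, the terminal cost is at most $\Reg_f^\star+2\sigma B$.

\medskip\noindent\textbf{Running cost.}
If $\beta=0$, the running cost is at most $3\lambda\bar KB\le3HB$. Let $\beta>0$. Stage $j$ has at most $T_j+K_j$ steps, and their squared lengths sum to at most $T_j^{-1}\sum_i\ell_i^2/\pi_i$. By Lemmas~\ref{l:stage} and~\ref{l:link}, the running cost is at most
\begin{equation}\label{eq:run}
3\Big(\lambda\bar K+\lambda T_0+\frac\beta{T_0}\Big)B+5\sqrt\eps\,\lambda mB+\sum_{j=1}^J\Big(\lambda T_jB_{j-1}+(1+7\eps)\frac{\beta\eps a_j}{2T_j}\Big).
\end{equation}
The first term is at most $C_\eps(\mu+H)B$ by Lemma~\ref{l:bench}. The second is at most $5\sqrt\eps\,G'B$.

For the sum we may assume $J\ge1$. From $B_{j-1}\le B_0+\sum_{i<j}a_i$ and $\sum_{j>i}T_j=U_i$, we obtain
\[
\sum_{j=1}^JT_jB_{j-1}\le mB_0+\sum_{j=1}^JU_ja_j .
\]
Subtracting consecutive equations in \eqref{eq:time} gives $\beta\Lambda/J\le2T_j(G'-\lambda U_j)$. Moreover, $s_J\ge2\mu$ gives $J\ln(1+\eps)\le\Lambda$, and hence $\eps\le(1+\eps)\Lambda/J$. Thus
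\[
\lambda U_j+\frac{\beta\eps}{2T_j}\le(1+\eps)G' .
\]
Together with $\lambda m\le G'$ and \eqref{eq:suma}, this bounds the sum in \eqref{eq:run} by $(1+7\eps)(1+\eps)(1+8\eps)G'B$.

\medskip\noindent\textbf{Total.}
Since $G'\le G/(1-2\eps)$, there is a universal constant $C$ with
\[
\Reg_f\le\Reg_f^\star+\big((1+C\sqrt\eps)\,G+C_\eps(\mu+H)\big)B .
\]
Use $B\le\Reg_f^\star/\mu$, and choose the accuracy parameter so that $C\sqrt\eps$ is at most the tolerance in the theorem.
\end{proof}

\end{document}
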